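\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Stochastic Clearing Systems with Multiple Input Processes\\ and a Cycle-Time Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies clearing systems with several inputs in which consecutive clearings may be at most $T$ time units apart. For independent Brownian inputs and $T=\infty$, Wei, \c{C}etinkaya and Cline proved that an instantaneous rate policy is optimal among renewal policies with square-integrable cycles. For finite $T$, they proved that a hybrid policy improves on periodic clearing. First, we extend their optimality theorem to every $T\in(0,\infty]$, to dependent square-integrable L\'evy inputs, and to all nonanticipating policies. The optimal policy uses a threshold that moves with the remaining time. Second, for Brownian inputs, we show that the hybrid policy is never optimal, yet always obtains at least $\sqrt{\pi(8-\pi)}/4>97.67\%$ of the largest possible saving over periodic clearing at the same frequency. This constant cannot be raised to $98.10\%$. The proof also locates the moving part of the optimal threshold within $2.4\%$.
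\end{abstract}

\section{Introduction}

In a stochastic clearing system, as introduced by Stidham \cite{Stid74,Stid77}, random input accumulates until a controller removes all of it at once. Shipment consolidation is the standard example. Each dispatch has a fixed cost, so the shipper lets orders accumulate and pays for their waiting in the meantime. When there are several item types, some of them are more expensive to delay than others.

Wei, \c{C}etinkaya and Cline \cite{WCC} model the types by independent drifted Brownian motions. Their instantaneous rate policy (IRP) clears when the total rate of waiting cost reaches a fixed level. Their main theorem states that the best IRP minimizes average cost among renewal policies whose cycle length has a finite second moment. As they point out, the cycles of an IRP are unbounded, so it cannot support a promised delivery time. They therefore propose the instantaneous rate hybrid policy (IRHP), which is an IRP truncated at time $T$, and prove that it beats the time-based policy (TP) with the same clearing frequency. Their results do not identify the best policy under a time limit, and do not say how much IRHP loses against it. This paper addresses both questions.

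\subsection{Related Work}

Clearing policies for a reflected Brownian and compound Poisson input are evaluated in \cite{KPS03}, and the parameters of a hybrid policy for Poisson demand are optimized in \cite{MCB10}. For Poisson input, \cite{WCC2} ranks quantity, hybrid and time policies by average delay. Optimal clearing with delay-dependent penalties in discrete time is studied in \cite{HBC20}, and batching with abandonment in \cite{WP26}.

Two papers are particularly close to our problem. Jacobovic and Kella \cite{JK} minimize expected cycle cost under both a time limit and a constraint on the mean cycle length. They assume that the cost rate is nondecreasing, in which case truncated threshold rules are optimal, with mixing at ties. This assumption excludes Brownian input. Christensen and Sohr \cite{CS20} reduce long-run average impulse control of a L\'evy process to optimal stopping, and give conditions for a threshold strategy to be optimal among general impulse strategies. They impose no time limit. Section \ref{sec:AC} uses the same kind of reduction, and its case $T=\infty$ is close to their results.

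Section \ref{sec:service} borrows three ideas from optimal stopping. The driftless version of our stopping problem, with its square-root boundary, goes back to van Moerbeke \cite{vM74} and Miroshnichenko \cite{Mir75}. Broadie and Detemple \cite{BD96} use constant barriers to bound an American exercise boundary from one side. Ankirchner, Klein and Kruse \cite{AKK19} handle an expectation constraint by making the conditional expectation of the stopping time a controlled martingale; see also \cite{BY}. Guarantees for a single threshold are familiar from prophet inequalities \cite{SC84}, where the observations are independent. We know of no earlier guarantee of this kind for IRHP.

\subsection{Contributions}

The results are the following, of which the second is the main one.
\begin{enumerate}
\item For every limit $T\in(0,\infty]$, we identify a policy that minimizes average cost among all nonanticipating policies (Theorem \ref{thm:AC}). The inputs may be dependent and may jump, and competing policies need neither a renewal structure nor moment conditions. The main theorem of \cite{WCC} is a special case.
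\item For Brownian inputs, IRHP obtains at least the fraction
\[
\kappa\triangleq\frac{\sqrt{\pi(8-\pi)}}{4}=0.97670\ldots
\]
of the optimal saving over TP at the same clearing frequency, and never all of it (Theorem \ref{thm:main}). This holds for all drifts, covariances, weights, time limits and frequencies. The earlier result is that the fraction is positive. No constant above $0.98094\ldots$ is valid (Proposition \ref{prop:sharp}).
\item We give explicit upper and lower bounds on the moving part of the optimal threshold, which differ by the factor $1/\kappa<1.024$ (Corollary \ref{cor:beta}).
\item We bound the loss of IRHP in average cost when the frequency is also optimized. If the best time-based period is feasible, the best IRHP obtains more than $95.39\%$ of the optimal saving over the best TP (Theorem \ref{thm:cost}).
\end{enumerate}
Section \ref{sec:problem} sets out the model and the two criteria. Section \ref{sec:AC} solves the average cost problem. Section \ref{sec:service} solves the fixed-frequency problem and proves the guarantees for IRHP. Section \ref{sec:concl} concludes, and the Appendix proves an inequality for the normal distribution.

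\section{Problem Description}\label{sec:problem}

There are $n$ item types with cumulative demands $N_1,\ldots,N_n$. The vector of demands is a square-integrable L\'evy process, started at $0$, with respect to a filtration $\{\mathcal G_t\}$ satisfying the usual conditions. Its coordinates may be dependent. Write $D_i=\E[N_i(1)]$. A clearing costs $A_D>0$. One unit of type $i$ costs $c_i$ to transport and $\omega_i$ per unit time to keep waiting. Put
\[
X(t)=\sum_{i=1}^n\omega_iN_i(t),\qquad
\mu=\sum_{i=1}^n\omega_iD_i,\qquad
\sigma^2=\Var[X(1)],\qquad
C=\sum_{i=1}^nc_iD_i,
\]
and assume $\mu>0$. The model of \cite{WCC} has $N_i(t)=D_it+\sigma_iB_i(t)$ with independent standard Brownian motions $B_i$, so our $\sigma^2$ equals $\sum_i\omega_i^2\sigma_i^2$ there.

A policy $\pi$ is a sequence of stopping times $0=t_0\le t_1\le\cdots$, possibly infinite, with $t_k\to\infty$. For $T\in(0,\infty]$, let $\Pi_T$ be the set of policies with $t_{k+1}\le t_k+T$ for all $k$. The number of clearings by time $t$ is $K(t)=\#\{k\ge1:t_k\le t\}$, and the rate of waiting cost is $Z(t)=X(t)-X(t_{K(t)})$.

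A renewal policy repeats one stopping rule $\tau$ in every cycle. With $\tau_M=\inf\{t\ge0:X(t)\ge M\}$, IRP repeats $\tau_M$, IRHP repeats $\tau_M\wedge T$, and TP repeats a constant. We write
\[
W(\tau)=\E\int_0^\tau X(u)\,du .
\]

\subsection{Average Cost Criterion}

We book transport costs when demand arrives, so that they contribute the constant $C$ per unit time. The average cost of a policy is
\[
AC(\pi)=C+\liminf_{t\to\infty}\frac1t\,\E\Bigl[A_DK(t)+\int_0^tZ(u)\,du\Bigr].
\]
For a renewal policy with $0<\E[\tau]<\infty$ and $\E\int_0^\tau|X(u)|\,du<\infty$, the renewal reward theorem shows that the limit exists and that $AC=C+(A_D+W(\tau))/\E[\tau]$. This is the criterion of \cite{WCC}.

\subsection{Service Performance Criterion}

The average weighted delay rate is
\[
AWDR(\pi)=\liminf_{t\to\infty}\frac1t\,\E\int_0^tZ(u)\,du,
\]
which equals $W(\tau)/\E[\tau]$ for a renewal policy as above. A policy has clearing frequency $1/m$ if $\E[K(t)]/t\to1/m$. In that case $AC=C+A_D/m+AWDR$. At a fixed frequency, savings in AWDR and savings in average cost are therefore the same.

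\section{Average Cost Model}\label{sec:AC}

Subsection \ref{sub:bound} bounds the waiting cost of an arbitrary policy from below. Subsection \ref{sub:MIRP} defines a policy that attains the bound, and Subsection \ref{sub:opt} proves its optimality.

\subsection{A Unified Bound for Expected Cumulative Waiting Cost}\label{sub:bound}

We start with the L\'evy form of the martingale identity of \cite{WCC}.

\begin{lem}\label{lem:mart}
If $\tau$ is a bounded stopping time with mean $m$, then
\[
W(\tau)=\frac{\E[X^2(\tau)]-\sigma^2m}{2\mu}\ge\frac{\mu m^2}{2}-\frac{\sigma^2m}{2\mu}.
\]
\end{lem}

\begin{proof}
With $\tilde X(t)=X(t)-\mu t$, the process
\[
X^2(t)-2\mu\int_0^tX(u)\,du-\sigma^2t
=\bigl(\tilde X^2(t)-\sigma^2t\bigr)+2\mu\Bigl(t\tilde X(t)-\int_0^t\tilde X(u)\,du\Bigr)
\]
is a martingale. Stop it at $\tau$ and use $\E[X^2(\tau)]\ge(\E[X(\tau)])^2=\mu^2m^2$.
\end{proof}

For finite $s$ and real $y$, define
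\[
V(s,y)=\sup_{\tau\le s}\bigl(y\E[\tau]-W(\tau)\bigr)\quad(s\ge0),\qquad
\beta(s)=\sup_{\tau\le s,\ \E[\tau]>0}\frac{-W(\tau)}{\E[\tau]}\quad(s>0).
\]
Both are nondecreasing in $s$, and we define $V(\infty,y)$ and $\beta(\infty)$ as the limits. The ratio defining $\beta$ is an index of Gittins' type \cite{Git79}. For $s\in(0,\infty]$,
\begin{equation}\label{eq:basic}
0\le\beta(s)\le\frac{\sigma^2}{2\mu},\qquad
0\le V(s,y)\le\frac1{2\mu}\Bigl(y+\frac{\sigma^2}{2\mu}\Bigr)^2,\qquad
V(s,y)=0\iff y\le-\beta(s).
\end{equation}
The upper bounds follow from Lemma \ref{lem:mart}, the lower bounds from small constant $\tau$, and the equivalence from the definitions. Also, $V$ is continuous on $[0,\infty)\times\mathbb R$, because $|V(s,y)-V(s,y')|\le s|y-y'|$ and $0\le V(s',y)-V(s,y)\le\int_s^{s'}\E|y-X(u)|\,du$ for $s\le s'$.

We use the following standard facts on finite-horizon Markovian stopping \cite[Sections 2.2 and 6]{PS06}. For $s<\infty$, the process
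\begin{equation}\label{eq:snell}
\int_0^t(y-X(u))\,du+V(s-t,y-X(t)),\qquad0\le t\le s,
\end{equation}
is a right-continuous supermartingale, and the first time at which its second term vanishes attains $V(s,y)$. The theory applies because $X$ is strong Markov and quasi-left-continuous, and the reward is continuous with an integrable supremum. The supermartingale property involves only the transition law of $X$. It therefore holds, with the same $V$, in every filtration in which $X$ is a L\'evy process.

\begin{prop}\label{prop:lower}
For $\pi\in\Pi_T$, $\lambda\in\mathbb R$ and $t>0$ with $\E[K(t)]<\infty$,
\[
\E\int_0^tZ(u)\,du\ \ge\ \lambda t-V(T,\lambda)\bigl(\E[K(t)]+1\bigr).
\]
\end{prop}

\begin{proof}
On $\{t_k\le t\}$, the process $X(t_k+\cdot)-X(t_k)$ is a copy of $X$ in the filtration $\{\mathcal G_{t_k+u}\}$. In that filtration, $t_{k+1}\wedge t-t_k$ is a stopping time bounded by $T\wedge t$. Optional stopping of \eqref{eq:snell} gives
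\[
\E\int_{t_k\wedge t}^{t_{k+1}\wedge t}(\lambda-Z(u))\,du\le V(T,\lambda)\,\P(t_k\le t).
\]
Now sum over $k\ge0$. The sum commutes with the expectation, since $|Z|\le2\sup_{u\le t}|X(u)|$ on $[0,t]$.
\end{proof}

\subsection{Moving-Threshold Instantaneous Rate Policy}\label{sub:MIRP}

The moving-threshold instantaneous rate policy (MIRP) with parameter $\lambda$ is the renewal policy with cycle
\[
\tau_T^\lambda=\inf\{t\in[0,T):X(t)\ge\lambda+\beta(T-t)\}\wedge T .
\]
Its threshold is nonincreasing during the cycle. The function $\beta$ depends only on the law of $X$, so one curve serves for all $A_D$ and $T$. For $T=\infty$, MIRP is the IRP with level $\lambda+\beta(\infty)$.

\begin{prop}\label{prop:attain}
Let $T\in(0,\infty]$ and $\tau=\tau_T^\lambda$. Then $\E[\tau]$ and $\E\int_0^\tau|X(u)|\,du$ are finite, and $\lambda\E[\tau]-W(\tau)=V(T,\lambda)$.
\end{prop}

\begin{proof}
For finite $T$, \eqref{eq:basic} shows that $\tau$ is the first time at which $V(T-t,\lambda-X(t))=0$, so it is optimal.

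For $T=\infty$, put $M=\lambda+\beta(\infty)$. Since $\mu>0$, we have $\E[\tau_M]<\infty$. The times $\tau_k^\lambda$, $k=1,2,\ldots$, increase to a limit $\tau'\le\tau_M$. Once $k>\tau_M$, continuity of $V$ and right-continuity of $X$ give
\[
X(\tau_k^\lambda)\ge\lambda+\beta(k-\tau_k^\lambda)\ge\lambda+\beta(k-\tau_M).
\]
By quasi-left-continuity $X(\tau')\ge M$, so $\tau'=\tau_M$. Finally,
\[
V(k,\lambda)=\E\int_0^{\tau_k^\lambda}(M-X(u))\,du-\beta(\infty)\E[\tau_k^\lambda].
\]
The integrand is nonnegative and $V(\infty,\lambda)$ is finite. Monotone convergence gives both the integrability and the identity.
\end{proof}

\subsection{Optimality of MIRP}\label{sub:opt}

\begin{thm}\label{thm:AC}
For every $T\in(0,\infty]$, the equation $V(T,\lambda)=A_D$ has a unique solution $\lambda_T$, and
\[
AC_T^*\triangleq\min_{\pi\in\Pi_T}AC(\pi)=C+\lambda_T .
\]
The minimum is attained by MIRP with parameter $\lambda_T$.
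\end{thm}

\begin{proof}
The function $V(T,\cdot)$ is finite and convex. It vanishes exactly on $(-\infty,-\beta(T)]$, and hence increases strictly and continuously to infinity thereafter. This determines $\lambda_T$. Proposition \ref{prop:lower} gives
\[
\E\Bigl[A_DK(t)+\int_0^tZ(u)\,du\Bigr]\ge\lambda_Tt-A_D,
\]
and this also holds when $\E[K(t)]=\infty$. Thus $AC(\pi)\ge C+\lambda_T$. For $\tau=\tau_T^{\lambda_T}$, Proposition \ref{prop:attain} gives $A_D+W(\tau)=\lambda_T\E[\tau]$. As $A_D>0$, this forces $\E[\tau]>0$, and the average cost of MIRP is $C+\lambda_T$.
\end{proof}

\begin{rem}
(i) For Brownian inputs, $\tau_M$ attains the lower bound in Lemma \ref{lem:mart}; see \cite{WCC}. Hence $\beta(\infty)=\sigma^2/(2\mu)$ and $\lambda_\infty=\sqrt{2A_D\mu}-\sigma^2/(2\mu)$. The optimal level is $\sqrt{2A_D\mu}$, and Theorem \ref{thm:AC} recovers the main theorem of \cite{WCC} without restrictions on the competing policies.

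(ii) If $X$ is nondecreasing, then $\beta\equiv0$ and MIRP is an IRHP, in agreement with \cite{JK}. The next section shows that the two policies differ for Brownian inputs.
\end{rem}

\section{Service Performance Model}\label{sec:service}

From now on $T<\infty$ and $X(t)=\mu t+\sigma B(t)$, where $\sigma>0$ and $B$ is a standard Brownian motion. This covers Brownian inputs with arbitrary correlations. Dividing all costs by $\sigma$, we take $\sigma=1$ in the calculations. Theorems \ref{thm:main} and \ref{thm:cost} and Corollary \ref{cor:beta} hold as stated for general $\sigma$.

TP with period $m$ has waiting cost $\mu m^2/2$ per cycle. We define the saving of a stopping rule by
\[
\Gamma(\tau)=\tfrac12\mu(\E[\tau])^2-W(\tau),
\]
so that $AWDR_{TP}-AWDR_\tau=\Gamma(\tau)/\E[\tau]$ at equal frequencies. We will show that the saving of IRHP, divided by $\kappa$, is a supersolution of the dynamic programming equation for the largest saving.

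\subsection{The Saving of IRHP}

Let $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail. The letters $s,z,r$ as subscripts on functions denote partial derivatives. For $s>0$ and $z\ge0$, the first passage distribution is
\[
F(s,z)=\P(\tau_z\le s)=\bar\Phi\Bigl(\frac{z-\mu s}{\sqrt s}\Bigr)+e^{2\mu z}\,\bar\Phi\Bigl(\frac{z+\mu s}{\sqrt s}\Bigr).
\]
Put $G_0=e^{-2\mu z}F$ and $G_{j+1}(s,z)=\int_z^\infty G_j(s,w)\,dw$, and define
\begin{equation}\label{eq:defs}
a=2e^{2\mu z}G_1,\qquad \delta=\frac{G_2}{G_1},\qquad \eps=-\delta_z=1-\frac{G_0G_2}{G_1^2}.
\end{equation}

The rule $\tau_z\wedge s$ stops, on average, $R(s,z)=\E[(s-\tau_z)_+]$ time units before its limit. The next lemma describes its saving as a function of this quantity.

\begin{lem}\label{lem:H}
We have $R_z=-a$. For $0<r<s$ there is a unique $z=z(s,r)>0$ with $R(s,z)=r$. The function $H(s,r)=\Gamma(\tau_{z(s,r)}\wedge s)$ is smooth and nonnegative on $\{0<r<s\}$, and
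\begin{equation}\label{eq:H}
H_r=z-\delta-\mu(s-r),\qquad
\mu-H_{rr}=\frac{1+\eps}{a},\qquad
H_s=F\delta=\frac{a(1-\eps)}2,
\end{equation}
with the right sides evaluated at $(s,z(s,r))$.
\end{lem}

\begin{proof}
We have $R(s,z)=\int_0^sF(t,z)\,dt$. Put $Q(s,z)=\int_0^sR(t,z)\,dt=\frac12\E[(s-\tau_z)_+^2]$. For $z>0$, the function $F$ satisfies $F_s=\frac12F_{zz}-\mu F_z$ and $F(0+,z)=0$. Integrating once and twice in $s$ gives
\begin{equation}\label{eq:pde}
F=\tfrac12R_{zz}-\mu R_z,\qquad R=\tfrac12Q_{zz}-\mu Q_z .
\end{equation}
These functions and their $z$-derivatives have Gaussian decay as $z\to\infty$. The first equation reads $(e^{-2\mu z}R_z)_z=2G_0$, so $R_z=-a$. The $z$-derivative of the second reads $(e^{-2\mu z}Q_{zz}/2)_z=-2G_1$. Therefore
\[
R+\mu Q_z=\tfrac12Q_{zz}=2e^{2\mu z}G_2=a\delta .
\]
As $z$ increases from $0$ to $\infty$, $R$ decreases strictly from $s$ to $0$. So $z(s,r)$ is well defined and smooth, with $z_r=-1/a$ and $z_s=F/a$.

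By the strong Markov property, $\E\int_{\tau_z\wedge s}^sX(u)\,du=P(s,z)\triangleq zR+\mu Q$. Hence
\begin{equation}\label{eq:P}
W(\tau_z\wedge s)=\tfrac12\mu s^2-P,\qquad P_z=-a(z-\delta),\qquad P_s=zF+\mu R .
\end{equation}
Since $\E[\tau_z\wedge s]=s-r$, we get $H=P-\mu sr+\mu r^2/2$. The chain rule and \eqref{eq:defs} now give \eqref{eq:H}. Finally,
\[
H=r\bigl(z-\mu(s-r)\bigr)+\tfrac12\mu(2Q-r^2)\ge0,
\]
because $\mu(s-r)=\E[X(\tau_z\wedge s)]\le z$ and $2Q-r^2=\Var[\tau_z\wedge s]$.
\end{proof}

\subsection{A Key Inequality}

By \eqref{eq:H}, $2H_s(\mu-H_{rr})=1-\eps^2$. The dynamic programming equation will have $1$ on the right side, so we need a uniform bound on $\eps$. It comes from the following property of the repeated normal tails $I_0=\bar\Phi$ and $I_{j+1}(w)=\int_w^\infty I_j(v)\,dv$.

\begin{lem}\label{lem:gauss}
For all $w\ge0$,
\[
\bigl(I_0(w)-0.13\,wI_1(w)\bigr)I_2(w)\ge\frac\pi4\,I_1^2(w).
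\]
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

Put $\eps_0=1-\pi/4=0.21460\ldots$, so that $\kappa^2=1-\eps_0^2$. Let $h_j=-\partial_z\log G_j$. Thus $h_1=G_0/G_1$, $h_2=1/\delta$ and $\eps=1-h_1/h_2$.

\begin{lem}\label{lem:key}
For all $s>0$ and $z\ge0$, we have $2\mu<h_0<h_1<h_2$ and
\[
0<\eps\le\eps_0-0.13\,\mu\delta .
\]
\end{lem}

\begin{proof}
Replacing $(s,z,\mu)$ by $(1,z/\sqrt s,\mu\sqrt s)$ leaves $\eps$, $\mu\delta$ and $h_j/\mu$ unchanged, so let $s=1$. The Mills ratio
\[
\Lambda(w)=\frac{\bar\Phi(w)}{\phi(w)}=\int_0^\infty e^{-wu-u^2/2}\,du
\]
is strictly decreasing on $\mathbb R$, and $\Lambda(w)<1/w$ for $w>0$. Using $e^{-2\mu z}\phi(z-\mu)=\phi(z+\mu)$, we find
\begin{equation}\label{eq:mills}
G_0=\phi(z+\mu)\bigl(\Lambda(z+\mu)+\Lambda(z-\mu)\bigr),\qquad
-\partial_zG_0=2\phi(z+\mu)\bigl(1+\mu\Lambda(z-\mu)\bigr).
\end{equation}
It follows that
\[
h_0-2\mu=\frac{2\bigl(1-\mu\Lambda(z+\mu)\bigr)}{\Lambda(z+\mu)+\Lambda(z-\mu)}
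\]
is positive and strictly increasing in $z$. Now $h_1(z)$ is the average of $h_0$ over $(z,\infty)$ with weight $G_0$. Thus $h_1>h_0$, and $\partial_zh_1=h_1(h_1-h_0)>0$. In the same way $h_2>h_1$, so $\eps>0$.

For the upper bound, write the second formula in \eqref{eq:mills} as
\[
-\partial_zG_0=2\phi(z+\mu)+2\mu\int_0^\infty e^{2\mu u}\phi(z+\mu+u)\,du
=\int_{[0,\infty)}\phi(z+\mu+u)\,\nu(du).
\]
The positive measure $\nu$ does not depend on $z$. Integrating in $z$ gives $G_j=\int I_j(z+\mu+u)\,\nu(du)$ for $j=0,1,2$. Every argument $z+\mu+u$ is at least $\mu$, so Lemma \ref{lem:gauss} gives $(I_0-0.13\mu I_1)I_2\ge\frac\pi4I_1^2$ there. In particular, both factors on the left are positive. By the Cauchy--Schwarz inequality,
\[
(G_0-0.13\mu G_1)\,G_2\ge\Bigl(\int\sqrt{(I_0-0.13\mu I_1)I_2}\;d\nu\Bigr)^2\ge\frac\pi4\,G_1^2 .
\]
Division by $G_1^2$ gives $1-\eps-0.13\mu\delta\ge\pi/4$.
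\end{proof}

We can now bound the saving of every stopping rule by that of IRHP. The martingale state variable in the proof follows \cite{AKK19}.

\begin{prop}\label{prop:verify}
Let $\tau\le T$ be a stopping time of the augmented filtration $\{\mathcal F_t\}$ of $B$, with mean $m\in(0,T)$. Then $\Gamma(\tau)\le H(T,T-m)/\kappa$.
\end{prop}

\begin{proof}
First, we show that $U=H/\kappa$ is a supersolution. Let $x=\mu\delta$. By Lemma \ref{lem:key}, $0<x<1/2$ and
\[
\eps^2\le(\eps_0-0.13x)^2\le\eps_0^2-0.13(2\eps_0-0.065)\,x\le\eps_0^2-0.047x .
\]
Since $2(1-\kappa)<0.047$ and $F\le1$, \eqref{eq:H} gives
\[
2U_s(\mu-U_{rr})=\frac{1-\eps^2-2(1-\kappa)Fx}{\kappa^2}\ge\frac{1-\eps_0^2}{\kappa^2}=1 .
\]
Here $U_s>0$, so $\mu-U_{rr}>0$ as well. Hence, for every real $\xi$,
\begin{equation}\label{eq:super}
\xi-\tfrac12(\mu-U_{rr})\xi^2\le\frac1{2(\mu-U_{rr})}\le U_s .
\end{equation}

Second, we express the saving through a martingale. Integration by parts gives $W(\tau)=\frac12\mu\E[\tau^2]+\E[\tau B(\tau)]$. With $\rho=T-\tau$, optional stopping gives $\E[\rho B(T)]=\E[\rho B(\tau)]=-\E[\tau B(\tau)]$. Therefore
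\[
\Gamma(\tau)=\E[\rho B(T)]-\tfrac12\mu\Var[\rho].
\]
By the martingale representation theorem,
\[
r(t)\triangleq\E[\rho\mid\mathcal F_t]=T-m+\int_0^t\xi(u)\,dB(u),\qquad \E\int_0^T\xi^2(u)\,du<\infty .
\]
Let $\zeta$ be the first time at which $r(t)=0$ or $r(t)=T-t$. As $r(\tau)=T-\tau$, we have $\zeta\le\tau$, and so $0\le\rho\le T-\zeta$. The conditional mean $r(\zeta)$ of $\rho$ is an endpoint of this interval, which forces $\rho=r(\zeta)$ a.s. The It\^o isometry now gives
\begin{equation}\label{eq:gamma}
\Gamma(\tau)=\E\int_0^\zeta\bigl(\xi(t)-\tfrac12\mu\xi^2(t)\bigr)\,dt .
\end{equation}

Third, we combine the two steps. For large $k$, let $\zeta_k$ be the first time at which $\min\{r(t),\,T-t-r(t)\}\le1/k$. Then $\zeta_k\uparrow\zeta$. Up to time $\zeta_k$, the pair $(T-t,r(t))$ stays in a compact subset of $\{0<r<s\}$. By $U\ge0$, It\^o's formula and \eqref{eq:super},
\begin{align*}
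0\le\E\bigl[U(T-\zeta_k,r(\zeta_k))\bigr]
&=U(T,T-m)+\E\int_0^{\zeta_k}\bigl(\tfrac12\xi^2U_{rr}-U_s\bigr)\,dt\\
&\le U(T,T-m)-\E\int_0^{\zeta_k}\bigl(\xi-\tfrac12\mu\xi^2\bigr)\,dt .
\end{align*}
Let $k\to\infty$, and use dominated convergence and \eqref{eq:gamma}.
\end{proof}

\subsection{Comparison of AWDR under a Fixed Clearing Frequency}

For $0<m<T$, exactly one IRHP with time parameter $T$ has frequency $1/m$. Its advantage over TP is
\[
\eta(m)\triangleq AWDR_{TP}-AWDR_{IRHP}=\frac{H(T,T-m)}{m}.
\]
Since $W(\tau_z\wedge T)\to\mu T^2/2$ as $z\to\infty$, setting $\eta(T)=0$ makes $\eta$ continuous on $(0,T]$.

\begin{lem}\label{lem:eta}
The function $\eta$ is nonnegative, decreasing and concave, and $\eta(0+)=\delta(T,0)\le\beta(T)$.
\end{lem}

\begin{proof}
Let $\psi(m)=H(T,T-m)\ge0$. The level $z$ increases with $m$ and tends to $0$ with it. Thus $\psi(0+)=0$, and \eqref{eq:H} gives $\psi'(0+)=\delta(T,0)$ and $\psi''=\mu-(1+\eps)/a$. By Lemma \ref{lem:key}, $a=2F/h_1<1/\mu$, so $\psi''<0$.

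Next, $\partial_z\log(1-\eps)=2h_1-h_0-h_2<h_1-h_0$. As $0<\eps<1$, this implies $\partial_z\log(1+\eps)>-(h_1-h_0)$. Together with $\partial_z\log a=2\mu-h_1$, we obtain
\[
\partial_z\log\frac{1+\eps}{a}>h_0-2\mu>0 .
\]
So $\psi'$ is decreasing and concave, and the same is true of $\eta(m)=\int_0^1\psi'(um)\,du$. Finally, the definition of $\beta$, applied to IRHP, gives $\beta(T)\ge\eta(m)-\mu m/2$. Let $m\to0$.
\end{proof}

The following theorem is our main result.

\begin{thm}\label{thm:main}
Let $0<m<T<\infty$.
\begin{enumerate}
\item[(i)] Some MIRP has clearing frequency $1/m$, and it minimizes AWDR among all policies in $\Pi_T$ with that frequency. Call the minimum $AWDR_*$.
\item[(ii)] TP with period $m$, and IRHP with time parameter $T$ and frequency $1/m$, satisfy
\[
\frac{\sqrt{\pi(8-\pi)}}4\ \le\ \frac{AWDR_{TP}-AWDR_{IRHP}}{AWDR_{TP}-AWDR_*}\ <\ 1 .
\]
\end{enumerate}
\end{thm}

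\begin{proof}
(i) The time $\tau^\lambda=\tau_T^\lambda$ is nondecreasing in $\lambda$. It is $0$ for $\lambda\le-\beta(T)$ and tends to $T$ as $\lambda\to\infty$. We check that its mean is continuous in $\lambda$.

If $\lambda_k\uparrow\lambda$, then $\tau^{\lambda_k}$ increases to some $\tau'\le\tau^\lambda$. Continuity gives $V(T-\tau',\lambda-X(\tau'))=0$, so $\tau'=\tau^\lambda$. Now let $\lambda_k\downarrow\lambda$. On $\{\tau^\lambda<T\}$, the strong Markov property gives a.s.\ times $t>\tau^\lambda$, arbitrarily close to $\tau^\lambda$, with
\[
X(t)>X(\tau^\lambda)\ge\lambda+\beta(T-\tau^\lambda)\ge\lambda+\beta(T-t).
\]
Hence $\tau^{\lambda_k}\to\tau^\lambda$ a.s. By bounded convergence, $\E[\tau^\lambda]$ is continuous, and so it equals $m$ for some $\lambda$.

With this $\lambda$, Propositions \ref{prop:lower} and \ref{prop:attain} show that every $\pi\in\Pi_T$ with frequency $1/m$ satisfies
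\[
AWDR(\pi)\ge\lambda-\frac{V(T,\lambda)}m=\frac{W(\tau^\lambda)}m .
\]

(ii) The numerator is $H(T,T-m)/m\ge0$, and the denominator is $\Gamma(\tau^\lambda)/m$. By Proposition \ref{prop:verify}, the numerator is at least $\kappa$ times the denominator. By (i), it is at most the denominator. It remains to exclude equality.

Suppose that the IRHP cycle $\tau=\tau_z\wedge T$ has $W(\tau)=W(\tau^\lambda)$. Then $\tau$ attains $V(T,\lambda)$. In particular, $z$ maximizes $\lambda\E[\tau_z\wedge T]-W(\tau_z\wedge T)$ over all positive levels. By \eqref{eq:P}, the derivative of this expression is $a(\lambda-z+\delta)$. Since $\delta_z=-\eps<0$, we get
\begin{equation}\label{eq:foc}
z-\lambda=\delta(T,z)<\delta(T,0).
\end{equation}
On the other hand, stopping \eqref{eq:snell} at the optimal time $\tau$ shows that $V(T-\tau,\lambda-X(\tau))=0$ a.s. By \eqref{eq:basic} and Lemma \ref{lem:eta},
\[
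z-\lambda\ge\beta(T-\tau_z)\ge\delta(T-\tau_z,0)\qquad\text{a.s.\ on }\{\tau_z<T\}.
\]
Since $\P(\tau_z<t)>0$ for all $t>0$ and $\delta(\cdot,0)$ is continuous, $z-\lambda\ge\delta(T,0)$. This contradicts \eqref{eq:foc}.
\end{proof}

The theorem also locates the optimal threshold. The lower bound below is of the type introduced in \cite{BD96}, and the upper bound shows that it is accurate at every horizon.

\begin{cor}\label{cor:beta}
Let $Y(s)=-\min_{t\le s}X(t)$. For every $s\in(0,\infty)$,
\[
\frac{\E[Y^2(s)]}{2\E[Y(s)]}\ \le\ \beta(s)\ \le\ \frac1\kappa\cdot\frac{\E[Y^2(s)]}{2\E[Y(s)]} .
\]
\end{cor}

\begin{proof}
The first passage formula for $-X$ gives $\P(Y(s)>z)=G_0(s,z)$, so the left side equals $\delta(s,0)$. Take $T=s$. The lower bound is in Lemma \ref{lem:eta}. For $\lambda>-\beta(T)$ we have $V(T,\lambda)>0$, so $m=\E[\tau_T^\lambda]$ is positive and $W(\tau_T^\lambda)/m<\lambda$. Also $m<T$, because $X$ exceeds any given level before $T$ with positive probability. At frequency $1/m$, Theorem \ref{thm:main} and Lemma \ref{lem:eta} give
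\[
-\lambda<-AWDR_*\le AWDR_{TP}-AWDR_*\le\eta(m)/\kappa\le\delta(T,0)/\kappa .
\]
Let $\lambda\downarrow-\beta(T)$.
\end{proof}

The next result shows that $\kappa$ is within $0.0043$ of the best possible constant. It uses the square-root boundary of \cite{vM74,Mir75}.

\begin{prop}\label{prop:sharp}
Let $\alpha=0.63883\ldots$ be the positive root of $(1-\alpha^2)\phi(\alpha)=\alpha^3\Phi(\alpha)$. The lower bound in Theorem \ref{thm:main}(ii) cannot be replaced by a constant larger than $\sqrt{\pi/8}/\alpha=0.98094\ldots$
\end{prop}

\begin{proof}
Suppose that $\kappa'>0$ is a valid constant. The proof of Corollary \ref{cor:beta} then gives $\kappa'\beta(1)\le\delta(1,0)$ for every $\mu>0$. As $\mu\to0$, $G_0(1,z)\to2\bar\Phi(z)$, and dominated convergence gives $\delta(1,0)\to I_2(0)/I_1(0)=\sqrt{\pi/8}$. It suffices to show that $\liminf_{\mu\to0}\beta(1)\ge\alpha$.

By the recursions $I_1=\phi-wI_0$ and $jI_j=I_{j-2}-wI_{j-1}$, the equation for $\alpha$ is equivalent to $I_3(-\alpha)=\alpha I_2(-\alpha)$. Put
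\[
f(s,x)=\frac{\E[(x+B(s))_+^3]}{6I_2(-\alpha)},
\]
which equals $s^{3/2}I_3(-x/\sqrt s)/I_2(-\alpha)$ for $s>0$. Then $f(s,x)=sx$ when $x=\alpha\sqrt s$, and also when $s=0$ and $x\le0$. The function $f(1,\cdot)$ is strictly convex, with value $\alpha$ and slope $1$ at $\alpha$. So $f(1,x)>x$ for $x<\alpha$.

Fix $x<\alpha$ and let $\tau=\inf\{t\le1:x+B(t)\ge\alpha\sqrt{1-t}\}\wedge1$. Since $f(1-t,x+B(t))$ is a martingale,
\[
\E\int_0^\tau(x+B(u))\,du=x-\E\bigl[(1-\tau)(x+B(\tau))\bigr]=x-f(1,x)<0 .
\]
Using $\tau^2\le\tau$, we obtain $\beta(1)\ge-W(\tau)/\E[\tau]>x-\mu/2$. Let $\mu\to0$ and then $x\uparrow\alpha$.
\end{proof}

\subsection{Comparison of Average Cost}

Finally, we let each class of policies choose its own frequency. Let $AC_T^{IRHP}$ be the infimum of the average cost of $\tau_M\wedge T$ over $M>0$. Without a time limit, the best TP has period $m_0=\sqrt{2A_D/\mu}$ and cost $AC^{TP}=C+\sqrt{2A_D\mu}$.

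\begin{thm}\label{thm:cost}
For all $A_D>0$ and $T\in(0,\infty)$,
\[
AC_T^{IRHP}-AC_T^*\le(1-\kappa)\frac{\sigma^2}{2\mu}<0.0117\,\frac{\sigma^2}{\mu}.
\]
If $T\ge m_0$, then also
\[
AC^{TP}-AC_T^{IRHP}\ge\kappa^2\bigl(AC^{TP}-AC_T^*\bigr),\qquad\kappa^2=\frac{\pi(8-\pi)}{16}>0.9539 .
\]
\end{thm}

\begin{proof}
Let $\tau^*$ be the optimal cycle from Theorem \ref{thm:AC}, and let $m^*\in(0,T)$ be its mean. By Proposition \ref{prop:verify}, the IRHP with frequency $1/m^*$ costs at most $(1-\kappa)\Gamma(\tau^*)/m^*$ more than the optimum. Lemma \ref{lem:mart} gives $\Gamma(\tau^*)/m^*\le\sigma^2/(2\mu)$, which proves the first claim.

Now let $T\ge m_0$, and put
\[
\Delta(m)=\frac{A_D}m+\frac{\mu m}2-\sqrt{2A_D\mu}=\frac{\mu(m-m_0)^2}{2m}.
\]
Then
\[
AC^{TP}-AC_T^{IRHP}=\sup_{0<m\le T}\bigl(\eta(m)-\Delta(m)\bigr),\qquad
0\le AC^{TP}-AC_T^*\le\frac{\eta(m^*)}\kappa-\Delta(m^*).
\]

Case 1: $m^*\ge m_0$. Take $m=m_0$. Then $\Delta(m)=0$, and Lemma \ref{lem:eta} gives $\eta(m)\ge\eta(m^*)\ge\kappa(AC^{TP}-AC_T^*)$.

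Case 2: $m^*<m_0$. Take $m=\kappa m^*+(1-\kappa)m_0$. Concavity and nonnegativity give $\eta(m)\ge\kappa\eta(m^*)$. Since $m\ge m^*$ and $m-m_0=\kappa(m^*-m_0)$, we also have $\Delta(m)\le\kappa^2\Delta(m^*)$. Hence $\eta(m)-\Delta(m)\ge\kappa^2\bigl(\eta(m^*)/\kappa-\Delta(m^*)\bigr)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The instantaneous rate of waiting cost remains the right quantity to monitor when cycles are limited and when inputs are dependent or have jumps. The optimal policy compares this rate with a threshold that depends on the remaining time, and the IRP of \cite{WCC} is its form when there is no limit. For Brownian inputs, a constant threshold truncated at the limit is always suboptimal. It nevertheless gives up less than $2.33\%$ of the attainable saving at the same frequency, which supports using the simpler policy.

Three questions are not settled here. We have only shown that the best constant in Theorem \ref{thm:main} lies between $0.9767$ and $0.9810$. When the frequency is optimized and $T<m_0$, our guarantee is additive rather than a ratio. Finally, Theorem \ref{thm:AC} allows jumps, but the guarantees for IRHP are proved for Brownian inputs only.

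\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let $d(w)=I_2(w)/I_1(w)$ and $y(w)=w\,d(w)$. The identity $2I_2=I_0-wI_1$ gives
\[
\frac{I_0I_2}{I_1^2}=2d^2+y,\qquad d'=2d^2+y-1 .
\]
We must therefore show that
\[
J(w)\triangleq2d^2+0.87y-\frac\pi4\ge0\qquad(w\ge0).
\]
Since $d(0)=\sqrt{\pi/8}$, we have $J(0)=0$.

From $I_j(w)=\phi(w)\int_0^\infty\frac{v^j}{j!}e^{-wv-v^2/2}\,dv$ and the substitution $u=wv$,
\[
y(w)=\frac12\cdot\frac{\int_0^\infty u^2e^{-u-u^2/(2w^2)}\,du}{\int_0^\infty u\,e^{-u-u^2/(2w^2)}\,du}\qquad(w>0).
\]
Thus $2y(w)$ is the mean of the density proportional to $ue^{-u-u^2/(2w^2)}$. Its derivative in $w$ is $w^{-3}$ times the covariance of $u$ and $u^2$ under this density, which is positive. So $y$ increases strictly from $0$, and it tends to $1$ as $w\to\infty$. Consequently $d\to0$ and $J\to0.87-\pi/4>0$.

At any zero of $J$, we have $2d^2=\pi/4-0.87y$ and $d'=0.13y-\eps_0$. At such a point,
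\begin{align*}
d\cdot J'&=(4d^2+0.87y)\,d'+0.87d^2\\
&=\Bigl(\frac\pi2-0.87y\Bigr)(0.13y-\eps_0)+0.435\Bigl(\frac\pi4-0.87y\Bigr)\triangleq p(y).
\end{align*}
The quadratic $p$ has a negative leading coefficient, and $p(0)=\frac\pi2(0.2175-\eps_0)>0$. Hence there is $y_0>0$ such that $p>0$ on $[0,y_0)$ and $p<0$ on $(y_0,\infty)$.

Suppose that $J$ is negative somewhere, and let $(w_1,w_2)$ be a component of $\{J<0\}$. Then $0\le w_1<w_2<\infty$, both endpoints are zeros of $J$, and $J'(w_1)\le0\le J'(w_2)$. It follows that $y(w_1)\ge y_0\ge y(w_2)$. This is impossible, because $y$ is strictly increasing.
\end{proof}

\end{document}
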